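# Average-Case versus Differential Privacy for Sequential Statistical Algorithms: The Gap Is Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical model checker draws independent and identically distributed (i.i.d.) samples until it can decide a specification. Both its verdict and its sample count may disclose personal data. Since the samples are random, it is tempting to protect each of them only on average over the others. This paper determines, up to logarithmic factors, how many samples this relaxation can save when it must hold for every sample distribution. We give a causal black-box conversion of any sequential algorithm that is private on average into a differentially private one. For pure privacy, the conversion exactly reproduces the joint law of the output and the termination time $\tau$, and it draws $O(\tau^2)$ samples. We then show that the exponent 2 is optimal. At any fixed privacy level, some task can be solved with $n$ samples under pure average-case privacy but needs $\Omega(n^2/\ln^5 n)$ samples even under approximate differential privacy. On a fixed finite alphabet, the gap is at most a constant factor. For checking a single specification, it vanishes to first order.

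**Index Terms:** differential privacy, noiseless privacy, sequential algorithms, statistical model checking, sample complexity

## I. Introduction

Vehicles, medical devices and other cyber-physical systems are often too complex to verify from a model, so they are verified from sampled executions. When the executions belong to users, publishing the result raises a privacy question. A sequential algorithm discloses its termination time as well as its output, and one user can change that time arbitrarily.

Differential privacy [2] protects a sample against an observer who knows all the other samples. Wang, Sibai, Yen, Mitra and Dullerud [1] argued that this is too conservative for statistical model checking, where the other samples are i.i.d. They proposed to average over those samples. The same idea underlies noiseless privacy [3], Pufferfish privacy [4] and distributional differential privacy [5].

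The goal of this work is to find out what the averaging gains. The system being verified is unknown, so we require the averaged guarantee under every sample distribution, and call it *i.i.d. privacy*. For fixed privacy parameters, we prove the following.

1. Every i.i.d.-private algorithm has a differentially private simulation with quadratically many samples (Theorem 1). This remains true when the termination time is unbounded and public (Theorem 2).
2. The quadratic cost is necessary up to logarithmic factors, even when the given algorithm has pure privacy and its replacement needs only approximate privacy (Theorem 3).
3. The cost is linear on a fixed finite alphabet (Theorem 4). For the testing problem of [1], the two notions have the same optimal leading constant (Theorem 5).

The closest general result is due to Blanc, Pires and Pitassi [6]. They convert any privacy measure that satisfies four axioms into approximate differential privacy at polynomial cost. One of their axioms is strong composition, whereas notions that rely on the randomness of the data do not compose in general. Our conversion needs no composition, preserves pure privacy and handles termination times.

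Known results on subsampling do not give this conversion either. Privacy amplification starts from an algorithm that is already differentially private [7], or else concludes only an average-case guarantee [8]. The result of [9] concerns one specific mechanism. Private sequential tests have been constructed directly in [10], [11], [12]. The rate in Theorem 5 is known for differential privacy [12]. What is new there is the converse under the weaker notion.

Several techniques have earlier sources. Lemma 1 is related in spirit to domain sparsification through generating polynomials [13]. The exactness in Theorem 2 uses the reverse-martingale idea from Bernoulli factories [14], [15]. Theorem 3 uses the exponential mechanism [16] and a tracing argument in the style of [17].

Sections II and III give the definitions. Section IV presents the conversion, and Section V proves the separation. Section VI treats statistical model checking, and Section VII concludes.

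*Notations.* We write $[n]=\{1,\dots,n\}$ and $\sigma_{1:m}=(\sigma_1,\dots,\sigma_m)$. The sequence $\sigma_{-i}$ omits the $i$th entry. The point mass at $x$ is $\mathbf 1_x$. Total variation distance is the largest difference between the probabilities of an event.

## II. Preliminaries on Sequential Algorithms

Samples take values in a measurable space $\mathcal X$. A *model* $\mathcal S$ is a probability distribution on $\mathcal X$. A sequential algorithm $\mathscr A$ reads $\sigma_1,\sigma_2,\dots$ in order and uses private coins. It stops after $\tau_{\mathscr A}\ge1$ samples and returns $o_{\mathscr A}$.

The observer sees $Y_{\mathscr A}=(\tau_{\mathscr A},o_{\mathscr A})$, but not the internal computation. Non-termination counts as one more value of $Y_{\mathscr A}$. Two inputs are *adjacent* if they differ in one entry.

**Definition 1.** The algorithm $\mathscr A$ is $(\varepsilon,\delta)$-*differentially private* if, for all adjacent $\sigma,\sigma'$ and all events $\mathcal O$,
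$$\mathbb P_{\mathscr A}\big(Y_{\mathscr A}(\sigma)\in\mathcal O\big)\le e^\varepsilon\,\mathbb P_{\mathscr A}\big(Y_{\mathscr A}(\sigma')\in\mathcal O\big)+\delta .$$

Privacy is *pure* when $\delta=0$. We use two standard facts [18]. Post-processing preserves differential privacy. Also, $(\varepsilon_\ell,\delta_\ell)$-differentially private mechanisms with independent coins are jointly $(\sum\varepsilon_\ell,\sum\delta_\ell)$-differentially private.

## III. Privacy on Average over the Samples

Let $\mathbb P_{\mathcal S}(\mathcal O)$ be the probability that $Y_{\mathscr A}\in\mathcal O$ when the samples are i.i.d. from $\mathcal S$. When the $i$th sample is instead set to an arbitrary $x\in\mathcal X$, write
$$\mathbb P_{\mathcal S}(\mathcal O\mid\sigma_i=x)=\mathbb E_{\sigma_{-i}}\,\mathbb P_{\mathscr A}\big(Y_{\mathscr A}(x,\sigma_{-i})\in\mathcal O\big).$$

**Definition 2.** The algorithm $\mathscr A$ is $(\varepsilon,\delta)$-*i.i.d.-private* if, for every model $\mathcal S$ and all $i,x,x',\mathcal O$,
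$$\mathbb P_{\mathcal S}(\mathcal O\mid\sigma_i=x)\le e^\varepsilon\,\mathbb P_{\mathcal S}(\mathcal O\mid\sigma_i=x')+\delta .$$

This is noiseless privacy [3], [4] for the class of all i.i.d. laws. It is implied by Definition 1. Averaging over $x'\sim\mathcal S$ gives
$$\mathbb P_{\mathcal S}(\mathcal O\mid\sigma_i=x)\le e^\varepsilon\,\mathbb P_{\mathcal S}(\mathcal O)+\delta. \tag{1}$$

**Remark 1.** The expected differential privacy of [1] places $\mathbb E_{\sigma_{-i}}$ inside the probability. It therefore constrains the mean of the observation, which does not limit what one run reveals. For binary samples, take a constant output and
$$\tau=6+\sigma_1(\sigma_2-\sigma_3)(\sigma_4-\sigma_5).$$
Under every model, the mean of $\tau$ given any one sample is $6$. Yet observing $\tau\neq6$ proves that $\sigma_1=1$. For this reason, Definition 2 averages the probabilities.

## IV. Converting I.I.D. Privacy into Differential Privacy

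In this section, $\mathscr A$ is $(\varepsilon,\delta)$-i.i.d.-private and $K=1+e^\varepsilon\ge2$.

### A. Analysis of subsampling

Call an event *$n$-determined* if its occurrence is settled once $\mathscr A$ has processed $n$ samples. For a pool $\mathbf x\in\mathcal X^m$ with $m\ge n$, let $W_{\mathbf x}(\mathcal O)$ be the probability of such an event when $\mathscr A$ reads the pool in a uniformly random order.

Definition 2 applies to draws from the pool *with* replacement. To pass to draws without replacement, we show that repeated draws are unlikely even conditionally on an arbitrarily rare event.

**Lemma 1.** *Let $\mathcal O$ be $n$-determined and let $m\ge6K^2n^2$. For adjacent pools $\mathbf x,\mathbf x'\in\mathcal X^m$,*
$$W_{\mathbf x}(\mathcal O)+\delta\le e^{3Kn/m}\big(W_{\mathbf x'}(\mathcal O)+\delta\big).$$

*Proof.* Let $g(y_1,\dots,y_n)$ be $\delta$ plus the probability of $\mathcal O$ when $\mathscr A$ reads $y_1,\dots,y_n$ in random order. This function is symmetric and nonnegative. For a finite measure $\nu$, put $Z(\nu)=\int g\,d\nu^{\otimes n}$. Let $Z(\nu;x)$ and $Z(\nu;x,x)$ be the corresponding integrals with one or two arguments fixed at $x$.

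Averaging (1) over $i\in[n]$ gives, for every model,
$$Z(\mathcal S;x)\le e^\varepsilon\mathbb P_{\mathcal S}(\mathcal O)+2\delta\le KZ(\mathcal S).$$
By homogeneity, $Z(\nu;x)\le KZ(\nu)$ whenever $\nu$ has mass at least $1$. Hence, for $t\ge0$,
$$\frac{d}{dt}Z(\mathcal S+t\mathbf 1_x)=nZ(\mathcal S+t\mathbf 1_x;x)\le nKZ(\mathcal S+t\mathbf 1_x).$$
At $t=1/(nK)$, this yields $Z(\mathcal S+t\mathbf 1_x)\le eZ(\mathcal S)$. The left side is a polynomial in $t$ with nonnegative coefficients. For $n\ge2$, keeping only its quadratic term gives
$$\binom n2 Z(\mathcal S;x,x)\le eK^2n^2Z(\mathcal S). \tag{2}$$

Now let $\mathcal S$ be the empirical distribution of $\mathbf x$, and let $I_1,\dots,I_n$ be independent and uniform on $[m]$. Define
$$V(\mathbf x)=\mathbb E\big[g(x_{I_1},\dots,x_{I_n});\ I_1,\dots,I_n\text{ distinct}\big].$$
Then $V(\mathbf x)$ equals $W_{\mathbf x}(\mathcal O)+\delta$ times a positive factor that does not depend on $\mathbf x$. A union bound over coinciding indices, together with (2), gives
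$$V(\mathbf x)\ge Z(\mathcal S)\big(1-eK^2n^2/m\big)\ge Z(\mathcal S)/2 .$$

Suppose that the pools differ at position $j$. Index tuples that avoid $j$ contribute equally to $V(\mathbf x)$ and $V(\mathbf x')$. Therefore
$$V(\mathbf x')\ge V(\mathbf x)-\frac nm Z(\mathcal S;x_j)\ge\Big(1-\frac{2Kn}m\Big)V(\mathbf x).$$
Finally, $2Kn/m\le1/6$, and $(1-y)^{-1}\le e^{3y/2}$ on $[0,1/6]$. ∎

**Theorem 1.** *Suppose that $\mathscr A$ draws at most $n$ samples. Running it on a random ordering of $\lceil6K^2n^2\rceil$ samples is $(1/(4n),\delta)$-differentially private. Under every model, the result has exactly the law of $Y_{\mathscr A}$.*

*Proof.* Apply Lemma 1, noting that $3Kn/m\le1/(4n)$ and $e^{1/(4n)}-1\le1$. A random ordering of i.i.d. samples is again i.i.d. ∎

### B. Causal conversion of the termination time

If $\tau_{\mathscr A}$ is unbounded, no fixed pool is large enough. Simply restarting on larger pools would favor short runs. Algorithm 1 removes this bias by discarding runs that an earlier stage has already accounted for.

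Fix a target privacy level $\eta\in(0,1]$ and a tolerance $\gamma\ge0$. Set $n_{-1}=0$ and, for $\ell\ge0$,
$$n_\ell=2^\ell,\qquad m_\ell=\lceil6K^2/\eta\rceil\,4^\ell,\qquad\gamma_\ell=\frac{\gamma}{(\ell+1)(\ell+2)}.$$

> **Algorithm 1** (causal conversion $\mathscr B$). For stages $\ell=0,1,\dots$:
>
> 1. Read further samples until $\sigma_{1:m_\ell}$ is available.
> 2. With probability $\gamma_\ell/(1+\gamma_\ell)$, stop and return $\bot$.
> 3. Run $\mathscr A$ for at most $n_\ell$ steps, with fresh coins, on a fresh random ordering of $\sigma_{1:m_\ell}$.
> 4. If the run stopped within $n_{\ell-1}$ steps, discard it and go to line 2.
> 5. If the run stopped later, stop and return its observation $Y_{\mathscr A}$. If it has not stopped, go to the next stage.

Write $W_\ell=W_{\sigma_{1:m_\ell}}$ and $R_\ell=\{\tau_{\mathscr A}>n_{\ell-1}\}$. Stage $\ell$ ends with a run in an $n_\ell$-determined event $E\subseteq R_\ell$, or with $\bot$, with respective probabilities
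$$\frac{W_\ell(E)}{W_\ell(R_\ell)+\gamma_\ell}\qquad\text{and}\qquad\frac{\gamma_\ell}{W_\ell(R_\ell)+\gamma_\ell}. \tag{3}$$

We allow $\gamma=0$ only when $\delta=0$, and then read $\delta/\gamma$ as $0$. In that case, if $W_\ell(R_\ell)$ vanishes on one pool, it vanishes on all pools by Lemma 1. Then $\mathscr A$ stops within $n_{\ell-1}$ steps on every input, and stage $\ell$ is never reached. We omit such stages.

**Lemma 2.** *Algorithm 1 is $(\eta,12\delta/\gamma)$-differentially private.*

*Proof.* Put $\kappa_\ell=3Kn_\ell/m_\ell\le\eta2^{-\ell}/4$ and $\zeta=(e^{\kappa_\ell}-1)\delta$. Fix a set of results of stage $\ell$. By (3), its probabilities on two adjacent inputs are fractions $A/D$ and $A'/D'$, where $D,D'\ge\gamma_\ell$. Lemma 1 gives $A\le e^{\kappa_\ell}A'+\zeta$ and $D'\le e^{\kappa_\ell}D+\zeta$. Since $A'/D'\le1$,
$$\frac AD\le e^{\kappa_\ell}\frac{A'}{D'}\Big(e^{\kappa_\ell}+\frac\zeta D\Big)+\frac\zeta D\le e^{2\kappa_\ell}\frac{A'}{D'}+\frac{(e^{2\kappa_\ell}-1)\delta}{D}.$$
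So the stage is $(2\kappa_\ell,3\kappa_\ell\delta/\gamma_\ell)$-differentially private.

The stages use independent coins, and their results determine $Y_{\mathscr B}$. Moreover,
$$\sum_\ell2\kappa_\ell\le\eta,\qquad\sum_\ell\frac{3\kappa_\ell\delta}{\gamma_\ell}\le\frac{3\delta}{4\gamma}\sum_\ell\frac{(\ell+1)(\ell+2)}{2^\ell}=\frac{12\delta}\gamma .$$
Compose finitely many stages and let their number tend to infinity. ∎

**Lemma 3.** *Under every model, stage $\ell$ is reached with probability at most $\mathbb P_{\mathcal S}(R_\ell)$. It is reached and returns $\bot$ with probability at most $\gamma_\ell$. For $E\subseteq R_\ell\setminus R_{\ell+1}$, it is reached and returns a value in $E$ with probability at most $\mathbb P_{\mathcal S}(E)$.*

*Proof.* Let $a_\ell(\sigma)$ be the probability, over the coins, of reaching stage $\ell$. Let $\Pi_\ell$ average a function over all permutations of $\sigma_{1:m_\ell}$. We claim that
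$$\Pi_\ell a_\ell\le W_\ell(R_\ell). \tag{4}$$
Both sides equal $1$ for $\ell=0$. Assume (4) for $\ell$. Since $W_\ell$ is symmetric in its pool, (3) gives
$$\Pi_\ell a_{\ell+1}=(\Pi_\ell a_\ell)\frac{W_\ell(R_{\ell+1})}{W_\ell(R_\ell)+\gamma_\ell}\le W_\ell(R_{\ell+1}).$$
Now apply $\Pi_{\ell+1}$. We have $\Pi_{\ell+1}\Pi_\ell=\Pi_{\ell+1}$. We also have $\Pi_{\ell+1}W_\ell(R_{\ell+1})=W_{\ell+1}(R_{\ell+1})$, because $R_{\ell+1}$ is $n_\ell$-determined. This proves (4).

For i.i.d. samples, $\Pi_\ell$ preserves expectations, and $\mathbb E\,W_\ell(E)=\mathbb P_{\mathcal S}(E)$ for every $n_\ell$-determined $E$. Multiply $a_\ell$ by $1$ or by either fraction in (3), take expectations, and use (4). ∎

**Theorem 2.** *Let $\mathscr A$ be any $(\varepsilon,\delta)$-i.i.d.-private sequential algorithm, and let $\mathscr B$ be Algorithm 1.*

*(a) If $\delta=\gamma=0$, then $\mathscr B$ is $(\eta,0)$-differentially private. Under every model, $o_{\mathscr B}$ has exactly the law of $(\tau_{\mathscr A},o_{\mathscr A})$.*

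*(b) If $\gamma>0$, then $\mathscr B$ is $(\eta,12\delta/\gamma)$-differentially private. Under every model, the two laws are within total variation distance $\gamma$.*

*In both cases, under every model, $\tau_{\mathscr B}$ is stochastically dominated by $25K^2\tau_{\mathscr A}^2/\eta$.*

*Proof.* Privacy is Lemma 2. By Lemma 3, every set of outcomes other than $\bot$ is at most as likely for $o_{\mathscr B}$ as for $Y_{\mathscr A}$. This includes non-termination, by letting $\ell\to\infty$. The outcome $\bot$ has probability at most $\sum_\ell\gamma_\ell=\gamma$. Both claims about the laws follow.

Let $t\ge1$. Since $4\lceil6K^2/\eta\rceil\le25K^2/\eta$, the event $\tau_{\mathscr B}>25K^2t^2/\eta$ requires reaching the first stage with $n_{\ell-1}>t$. By Lemma 3, this has probability at most $\mathbb P_{\mathcal S}(\tau_{\mathscr A}>t)$. For $t<1$, that bound is trivial. ∎

## V. Necessity of the Quadratic Cost

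We now construct a task on which every differentially private algorithm pays the quadratic cost, whether or not it comes from a conversion.

### A. The task

Let $r$ be a sufficiently large integer. In this section, $o(1)$ refers to $r\to\infty$. Set
$$k=\lceil10\ln r\rceil,\quad t=\Big\lfloor\frac r{8k^2}\Big\rfloor,\quad\beta=\frac{\ln k}t,\quad N=r^{10},\quad M=4^r .$$

A *cell* is a triple $j=(u,a,\ell)\in[N]\times[M]\times[k]$. A sample $(u,w,z)$ consists of a *key* $u\in[N]$, a *pad* $w\in\{\pm1\}^M$, and a *label* $z(j)\in\{\pm1\}$ for every cell $j$. Let $\mathcal X$ be the set of all samples.

The models of the task are indexed by a vector $v\in\{\pm1\}^M$ and a sign $b(j)$ for each cell. Under $\mathcal S_{v,b}$:

- the key $u$ is uniform;
- the pad is $w(a)=v(a)\prod_{\ell\in[k]}b(u,a,\ell)$;
- the labels are independent of each other and of the key, with $\mathbb E z(j)=\beta b(j)$.

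An output is *correct* if it equals $(a,v(a))$ for some $a\in[M]$ of the algorithm's choice.

Learning a prescribed sign $b(j)$ takes about $\beta^{-2}$ samples. With far fewer samples, one can take a sampled key and search for an index $a$ at which its labels happen to be unusually informative. An observer who knows the labels can then identify the key from $a$. The difficulty is to hide the key from an observer who knows only the model, and to do so for *every* model on $\mathcal X$.

### B. An algorithm with pure i.i.d. privacy

For a list $T$ of $r$ samples, a cell $j$ and a sign $s$, define
$$\omega_T(j,s)=\prod_{(u,w,z)\in T}\frac{3+s\,z(j)}{3+\beta},\qquad\Phi(T)=\frac1{2kNM}\sum_{j,s}\omega_T(j,s).$$
Replacing one sample changes each weight, and hence $\Phi$, by a factor of at most $2$. Also put
$$\rho(\mu)=\Big(\frac{1+\mu}2\Big)^t+\Big(\frac{1-\mu}2\Big)^t,\qquad q=\rho(\beta)^k\ge2^{-r}.$$

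> **Algorithm 2.** Draw $5r$ samples. From fixed disjoint positions, take a list $T$ of $r$ samples, a list $G$ of $3r$ samples, one key sample, and $k$ rows of $t$ samples each. Follow one of three branches.
>
> 1. With probability $1/40$, return a uniform element of $[M]\times\{\pm1\}$.
> 2. With probability $1/40$, draw $(j,s)$ with probability proportional to $\omega_T(j,s)$. If $j=(u,a,\ell)$, return $a$ with a fair random sign.
> 3. Otherwise, let $u$ and $w$ be the key and the pad of the key sample.
>    - (a) Call $a$ *readable* if, for every $\ell$, all samples in row $\ell$ have the same label at $(u,a,\ell)$. Fail if fewer than $qM/2$ indices are readable. Otherwise choose a readable $a$ uniformly, and let $s_1,\dots,s_k$ be its common labels.
>    - (b) For each cell $j=(u,a,\ell)$, $\ell\in[k]$, and each sign $s$, run the following test. Keep each sample of $G$ independently with probability $(3+s\,z(j))/4$. Fail unless at least $r$ samples are kept and the list $\tilde T$ of the first $r$ satisfies $\Phi(\tilde T)\le r$.
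>    - (c) Return $(a,\,w(a)s_1\cdots s_k)$.
>
> On failure, return a uniform element of $[M]\times\{\pm1\}$.

Under a model outside the task, one key may strongly favor an index $a$ in step (a). Branch 2 raises the same advantage to a higher power, so it finds $a$ without knowing the key. Step (b) checks that the normalizing sum in branch 2 does not cancel this effect.

For an arbitrary model $\mathcal S$, let $\mu(j)=\mathbb E_{\mathcal S}z(j)$. Let $\mathcal S^{j,s}$ be the law with density $(3+s\,z(j))/(3+s\,\mu(j))$ relative to $\mathcal S$. Given which positions are kept in step (b), the kept samples are i.i.d. from $\mathcal S^{j,s}$.

**Lemma 4.** *Under every $\mathcal S_{v,b}$, Algorithm 2 is correct with probability at least $0.95-o(1)$.*

*Proof.* Consider branch 3. The number of readable indices is binomial with mean $qM\ge2^r$. By Chebyshev's inequality, step (a) fails with probability at most $4/(qM)$.

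Condition on the key, the readable set and the chosen $a$. By independence across cells, $s_\ell\ne b(u,a,\ell)$ with probability at most
$$\Big(\frac{1-\beta}{1+\beta}\Big)^t\le e^{-2\beta t}=k^{-2}.$$
So all $k$ signs are right except with probability $1/k$.

Each test in step (b) keeps a sample with probability at least $1/2$. By Hoeffding's inequality, it keeps fewer than $r$ samples with probability at most $e^{-r/6}$. Under $\mathcal S_{v,b}^{j,s}$, all cells other than $j$ keep their original laws, so their weights have mean at most $1$. The two weights of cell $j$ are at most $(4/3)^r\le M$. Hence $\mathbb E\Phi(\tilde T)\le2$. By Markov's inequality, some test fails with probability at most $2k(e^{-r/6}+2/r)=o(1)$. ∎

**Lemma 5.** *For every model $\mathcal S$ on $\mathcal X$, every output $y$ of Algorithm 2, and all $i$ and $x$,*
$$\mathbb P_{\mathcal S}(y\mid\sigma_i=x)\le960\,\mathbb P_{\mathcal S}(y).$$

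*Proof.* Let $a$ be the index in $y$. Let $\pi(a)$ be the probability under $\mathcal S$ that branch 2, when taken, returns this index. Branches 1 and 2 give
$$\mathbb P_{\mathcal S}(y)\ge\frac1{80}\Big(\frac1M+\pi(a)\Big). \tag{5}$$

Let $h(j,s)$ be the probability that $r$ i.i.d. samples from $\mathcal S^{j,s}$ satisfy $\Phi\le2r$. For any cell $j$ with middle coordinate $a$, changing measure to $\mathcal S^{j,s}$ gives
$$\pi(a)\ge\mathbb E\,\frac{\omega_T(j,s)}{2kNM\,\Phi(T)}\ge\Big(\frac{3+s\mu(j)}{3+\beta}\Big)^r\frac{h(j,s)}{4rkNM}. \tag{6}$$

Now set $\sigma_i=x$ and consider branch 3. Condition on the key sample, and let $u$ be its key. Among the cells $(u,a,\ell)$, let $j$ maximize $|\mu(j)|$. Put $\mu=|\mu(j)|$, choose $s$ with $s\mu(j)=\mu$, and define
$$\Delta=kt\max\{\mu-\beta,0\}.$$

*Step (a).* The function $\rho$ is even, and $0\le(\ln\rho)'\le t$ on $[0,1]$. Thus a row of random samples agrees at its cell with probability at most $\rho(\mu)$, and $\rho(\mu)^k\le qe^\Delta$. If a row contains $\sigma_i$, it agrees with probability at most $((1+\mu)/2)^{t-1}\le2\rho(\mu)$. So $a$ is readable with probability at most $2qe^\Delta$. A readable index is chosen with probability at most $2/(qM)$. Hence $a$ is chosen with probability at most $4e^\Delta/M$.

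*Step (b).* The test for $(j,s)$ is independent of the rows. If $\sigma_i$ occurs in $\tilde T$, replace it by an independent draw from $\mathcal S^{j,s}$. This at most doubles $\Phi$. Given the kept positions, the resulting list is i.i.d. from $\mathcal S^{j,s}$. So the test passes with probability at most $h(j,s)$.

Consequently, branch 3 reaches step (c) with index $a$ with probability at most
$$4e^\Delta h(j,s)/M. \tag{7}$$
If $\Delta\le1$, then (7) is at most $11/M$. If $\Delta>1$, then $r/(4kt)\ge2k$ and $e^{2k}\ge r^{20}$ give
$$\Big(\frac{3+\mu}{3+\beta}\Big)^r\ge e^{r(\mu-\beta)/4}\ge e^{2k\Delta}\ge e^{2k-1}e^\Delta\ge4rkN\,e^\Delta .$$
By (6), the quantity (7) is then at most $4\pi(a)$. The bound $11/M+4\pi(a)$ therefore holds whatever the key sample is.

Replacing one sample changes each probability in branch 2 by a factor of at most $4$. That branch thus contributes at most $4\pi(a)/80$ to the probability of $y$. Uniform outputs contribute at most $1/(2M)$ in total. Altogether,
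$$\mathbb P_{\mathcal S}(y\mid\sigma_i=x)\le12\Big(\frac1M+\pi(a)\Big).$$
Comparing with (5) completes the proof. ∎

### C. Lower bound for differential privacy

**Lemma 6.** *Let $\mathscr B$ be $(1,\delta')$-differentially private and draw at most $m\le1/(6\beta^2)$ samples. If $v$ and $b$ are uniformly random, then $\mathscr B$ is correct with probability at most $1/2+m\delta'+o(1)$.*

*Proof.* Note that $m\le r^2$. Let $\mathbf z$ collect the labels of all $m$ samples, and let $u_1,\dots,u_m$ be their keys. Define
$$\theta(j)=\mathbb E[b(j)\mid\mathbf z],\qquad\Theta(u,a)=\prod_{\ell\in[k]}\theta(u,a,\ell).$$
Call $(u,a)$ *exposed* if $|\Theta(u,a)|>r^{-3}$. This property depends only on $\mathbf z$.

*Few keys are exposed at any index.* The variable $\theta(j)$ depends only on the $m$ labels of cell $j$, so these variables are independent. Given $b(j)$, those labels are independent, and each has relative entropy at most $\beta^2$ from a fair sign. Their mutual information with $b(j)$ is therefore at most $m\beta^2$. Pinsker's inequality gives
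$$\mathbb E\,\theta(j)^2\le2m\beta^2\le1/3.$$
Hence $\mathbb E\,\Theta(u,a)^2\le3^{-k}\le r^{-10}$. The pairs are thus exposed independently, each with probability at most $r^{-4}$. Hoeffding's lemma and the usual bound for a maximum of $M$ sub-Gaussian variables give
$$\mathbb E\max_{a}\frac{|\{u:(u,a)\text{ exposed}\}|}N\le r^{-4}+\sqrt{\frac{\ln M}{2N}}\le2r^{-4}. \tag{8}$$

*The sampled keys are rarely exposed at the returned index.* Let $\hat a$ be the index returned by $\mathscr B$. Fix $i$, and replace the key and the pad of sample $i$ by fixed values while keeping its labels. Let $\hat a_i$ be the index returned on this adjacent input.

The key $u_i$ is uniform and independent of $(\mathbf z,\hat a_i)$. By (8), the pair $(u_i,\hat a_i)$ is exposed with probability at most $2r^{-4}$. For each fixed input, apply Definition 1 to the set of indices $a$ for which $(u_i,a)$ is exposed. Averaging over inputs and summing over $i$ gives
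$$\mathbb P\big(\text{some }(u_i,\hat a)\text{ is exposed}\big)\le m(2er^{-4}+\delta')=m\delta'+o(1). \tag{9}$$

*Without an exposed key, the answer is nearly a fair sign.* Given $\mathbf z$, the signs $b(j)$ are independent with means $\theta(j)$, and $v$ is still uniform and independent of them. Let $U$ be the set of distinct sampled keys, with pads $w_u$. Bayes' rule gives
$$\mathbb P\big(v(a)=s\mid\sigma_{1:m}\big)\ \propto\ \prod_{u\in U}\big(1+s\,w_u(a)\Theta(u,a)\big).$$
If no pair $(u,a)$ with $u\in U$ is exposed, the odds for either sign are at most
$$\Big(\frac{1+r^{-3}}{1-r^{-3}}\Big)^m=1+o(1).$$
Given the samples, the output of $\mathscr B$ is independent of $v$. Combining this with (9) proves the lemma. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1$ and $n\ge C/\varepsilon$, and put*
$$m=\Big\lfloor\frac{c\,(\varepsilon n)^2}{\ln^5(\varepsilon n)}\Big\rfloor .$$
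*There is a task on a finite sample space such that:*

*(a) an $(\varepsilon,0)$-i.i.d.-private algorithm with $n$ samples is correct with probability at least $0.9$ on every model of the task;*

*(b) no $(1,1/(10m))$-differentially private algorithm with at most $m$ samples is correct with probability at least $2/3$ on every model of the task.*

*Part (b) also holds for sequential algorithms whose expected sample count is at most $m/100$ on every model of the task.*

*Proof.* Let $D=1+\lceil960/\varepsilon\rceil$ and $r=\lfloor n/(5D)\rfloor=\Theta(\varepsilon n)$. Draw $n$ samples, form $D$ disjoint groups of size $5r$, and run Algorithm 2 on a uniformly chosen group. Lemma 4 gives the accuracy when $C$ is large.

For privacy, note that the termination time is constant. Fix any model, and let $F$ be the probability of an output under it. Setting $\sigma_i=x$ affects at most one group. By Lemma 5, the resulting probability lies between $(D-1)F/D$ and $(D-1+960)F/D$. The ratio of these bounds is at most $1+\varepsilon\le e^\varepsilon$, which proves (a).

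For (b), we have
$$\frac1{6\beta^2}=\Theta\Big(\frac{r^2}{\ln^4r\,(\ln\ln r)^2}\Big),$$
which is at least $m$ when $c$ is small. Lemma 6 bounds the average success probability by $0.6+o(1)$.

Finally, cut a sequential algorithm off after $m$ samples, returning a fixed output if it has not stopped. This is a post-processing of its observation. If its expected sample count is at most $m/100$, the cutoff loses at most $0.01$ in success probability, and $0.61+o(1)<2/3$. ∎

## VI. Case Study: Statistical Model Checking

The samples in Section V are very long. A model checker typically keeps only the truth values of a few specifications from each execution. In this setting, the advantage of i.i.d. privacy is much smaller.

### A. Finitely many sample values

We use a bound of Diaconis and Freedman [19]. For an urn of $m$ balls with labels in a finite set $\mathcal X$, the laws of $n\le m$ draws with and without replacement are within total variation distance $|\mathcal X|n/m$.

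**Theorem 4.** *Let $\mathcal X$ be finite, $0<\varepsilon\le1$ and $m\ge2n$. Let $\mathscr A$ be $(\varepsilon,\delta)$-i.i.d.-private and draw at most $n$ samples. Running $\mathscr A$ on draws with replacement from $\sigma_{1:m}$ is $(\varepsilon,\delta)$-differentially private. Under every model, the law of the result is within total variation distance $|\mathcal X|n/m$ of the law of $Y_{\mathscr A}$.*

*Proof.* Draws without replacement reproduce the law exactly, so the accuracy follows from [19].

Suppose that one entry of the pool changes from $x$ to $x'$. Let $\mathcal S_t$, $t\in[0,1]$, be the segment between the two empirical distributions, and put $F(t)=\mathbb P_{\mathcal S_t}(\mathcal O)$. Then
$$F'(t)=\frac1m\sum_{i\in[n]}\Big(\mathbb P_{\mathcal S_t}(\mathcal O\mid\sigma_i=x')-\mathbb P_{\mathcal S_t}(\mathcal O\mid\sigma_i=x)\Big).$$
Both probabilities in the $i$th term lie in $[f_i,e^\varepsilon f_i+\delta]$, where
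$$f_i=\min_y\mathbb P_{\mathcal S_t}(\mathcal O\mid\sigma_i=y)\le F(t).$$
Hence $F'\le((e^\varepsilon-1)F+\delta)/2$. So $F+\delta/(e^\varepsilon-1)$ grows by a factor of at most $e^{(e^\varepsilon-1)/2}\le e^\varepsilon$. This gives $F(1)\le e^\varepsilon F(0)+\delta$. ∎

### B. Checking one specification

As in [1], let $\sigma_i\in\{0,1\}$ record whether the $i$th execution satisfies a specification, which happens with unknown probability $p$. Fix an indifference region with endpoints $0<p_0<p_1<1$. A checker has *level $\alpha$* if, with probability at least $1-\alpha$, it accepts whenever $p\ge p_1$ and rejects whenever $p\le p_0$.

Put $\psi_\lambda(p)=1-p+pe^\lambda$ and, for $\theta\in[p_1,1)$,
$$d_\varepsilon(\theta)=\max_{0\le\lambda\le\varepsilon}\big\{\lambda\theta-\ln\psi_\lambda(p_0)\big\}.$$

**Theorem 5.** *Fix $\varepsilon>0$ and $\theta\in[p_1,1)$. As $\alpha\to0$, the infimum of $\mathbb E_\theta\tau$ over $(\varepsilon,0)$-i.i.d.-private checkers of level $\alpha$ is*
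$$(1+o(1))\frac{\ln(1/\alpha)}{d_\varepsilon(\theta)}.$$
*The same formula holds over $(\varepsilon,0)$-differentially private checkers.*

*Proof.* It suffices to prove the lower bound for i.i.d. privacy and the upper bound for differential privacy. Write $d=d_\varepsilon(\theta)$ and $\operatorname{logit}p=\ln(p/(1-p))$.

*Lower bound.* The maximizer is $\lambda=\min\{\varepsilon,\operatorname{logit}\theta-\operatorname{logit}p_0\}$. Define $p_*\ge p_0$ by $\operatorname{logit}p_*=\operatorname{logit}\theta-\lambda$. The relative entropy of Bernoulli$(\theta)$ from Bernoulli$(p_*)$ is $H=\lambda\theta-\ln\psi_\lambda(p_*)$.

Let $F(p)$ be the probability of accepting within $n$ samples, and let $F_{i,x}(p)$ be that probability when $\sigma_i=x$. We have $F=pF_{i,1}+(1-p)F_{i,0}$ and $F_{i,1}\le e^\varepsilon F_{i,0}$. Therefore
$$F'(p)=\sum_{i\in[n]}(F_{i,1}-F_{i,0})\le nF(p)\frac{e^\varepsilon-1}{\psi_\varepsilon(p)}=nF(p)\,(\ln\psi_\varepsilon)'(p).$$
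Either $p_*=p_0$ or $\lambda=\varepsilon$. In both cases, $F(p_0)\le\alpha$ implies
$$F(p_*)\le\alpha\big(\psi_\lambda(p_*)/\psi_\lambda(p_0)\big)^n .$$

Fix $\xi>0$ and take $n=\lfloor\ln(1/\alpha)/(d+2\xi)\rfloor$. Under $\theta$, the log-likelihood ratio of $n$ samples against $p_*$ exceeds $n(H+\xi)$ with probability $o(1)$. Thus
$$F(\theta)\le e^{n(H+\xi)}F(p_*)+o(1)\le\alpha e^{n(d+\xi)}+o(1)=o(1).$$
Rejection has probability at most $\alpha$, so $\mathbb P_\theta(\tau>n)\to1$. Now let $\xi\to0$.

*Upper bound.* A standard noisy count suffices. Fix $0<\lambda'<\lambda$ and $\xi>0$ such that $d'=\lambda'(\theta-\xi)-\ln\psi_{\lambda'}(p_0)$ is positive. Let $L$ be Laplace noise of scale $1/\varepsilon$, so that $B=\mathbb Ee^{\lambda'L}$ is finite.

Draw $n=\lceil\ln(2B/\alpha)/d'\rceil$ samples, and accept if $\sum_i\sigma_i+L\ge n(\theta-\xi)$. For $p\le p_0$, Chernoff's bound shows that this has probability at most $Be^{-nd'}\le\alpha/2$.

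Otherwise, draw a fresh batch, add independent Laplace noise of the same scale to its count, and compare the resulting frequency with $(p_0+p_1)/2$. A batch of $O(\ln(1/\alpha))$ samples makes the error at most $\alpha/2$.

The batches are disjoint, so this level-$\alpha$ checker is $(\varepsilon,0)$-differentially private. Under $\theta$, the second batch is needed with probability $o(1)$. Hence $\mathbb E_\theta\tau=(1+o(1))\ln(1/\alpha)/d'$. Finally, let $\lambda'\to\lambda$ and $\xi\to0$. ∎

**Remark 2.** If $\varepsilon<\operatorname{logit}p_1-\operatorname{logit}p_0$, then $d_\varepsilon(p_1)$ is strictly smaller than the non-private rate, which is the relative entropy of Bernoulli$(p_1)$ from Bernoulli$(p_0)$. The randomized thresholds of [1] add an expected number of samples that stays bounded as $\alpha\to0$. Theorem 5 shows that, in this range of $\varepsilon$, no checker satisfying Definition 2 can have such a small overhead.

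## VII. Conclusion

This paper compared differential privacy with privacy on average over i.i.d. samples from an arbitrary unknown model. The relaxation makes no new task solvable, since it can be removed by a causal conversion that squares the sample count. At a fixed privacy level, the worst-case cost of replacing an $n$-sample algorithm lies between $\Omega(n^2/\ln^5n)$ and $O(n^2)$. For checking a single specification, the relaxation does not improve even the leading constant.

The logarithmic gap and the exact dependence on small $\varepsilon$ remain open. The separating task uses samples of exponential length, and we do not know whether the same separation holds for samples of polynomial length.

## References

[1] Y. Wang, H. Sibai, M. Yen, S. Mitra, and G. E. Dullerud, "Differentially private algorithms for statistical verification of cyber-physical systems," arXiv:2004.00275.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

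[3] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, "Noiseless database privacy," in *Proc. ASIACRYPT*, 2011.

[4] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, 2014.

[5] R. Bassily, A. Groce, J. Katz, and A. Smith, "Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy," in *Proc. FOCS*, 2013.

[6] G. Blanc, W. Pires, and T. Pitassi, "Differential privacy from axioms," arXiv:2511.21876.

[7] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Proc. NeurIPS*, 2018.

[8] D. Breutigam and R. Reischuk, "Improving statistical privacy by subsampling," arXiv:2504.11429.

[9] N. Li, W. Qardaji, and D. Su, "On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy," arXiv:1101.2604.

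[10] W. Zhang, Y. Mei, and R. Cummings, "Private sequential hypothesis testing for statisticians: Privacy, error rates, and sample size," in *Proc. AISTATS*, 2022.

[11] T. Michel, D. Basu, and E. Kaufmann, "DP-SPRT: Differentially private sequential probability ratio tests," arXiv:2508.06377.

[12] B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, and A. Ramdas, "Optimal rates for differentially private hypothesis testing with e-values," arXiv:2605.28952.

[13] N. Anari, M. Dereziński, T.-D. Vuong, and E. Yang, "Domain sparsification of discrete distributions using entropic independence," arXiv:2109.06442.

[14] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[15] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts, "Simulating events of unknown probabilities via reverse time martingales," *Random Struct. Algorithms*, vol. 38, 2011.

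[16] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[17] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

[18] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[19] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, vol. 8, 1980.
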